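\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large\bf OPTIMAL COMPLEXITY OF ZEROTH-ORDER METHODS UNDER THE PL CONDITION
IN POLYLOGARITHMIC AND HIGHER DIMENSIONS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract} -- We study black-box minimization of a function on $\R^d$ that has an $L_2$-Lipschitz gradient and satisfies the Polyak--Lojasiewicz (PL) condition with constant $\mu$. Put $\kappa=L_2/\mu$. We prove that every randomized method needs $\Omega(d\kappa\log(\eps_0/\eps))$ exact function values to reduce the optimality gap from $\eps_0$ to $\eps$, provided that $\kappa$ and $\eps_0/\eps$ exceed a constant and $d\ge C\log^2(\kappa\eps_0/\eps)$. Gradient descent with finite differences attains this bound. Under smoothness of integer order $\beta>2$, the role of $\kappa$ in the lower bounds passes to an effective condition number that depends on the current gap. Under analogous conditions we determine, for every $\beta$, the optimal number of iterations of methods with polynomial batch size, and the optimal variance term for two-point feedback with bounded gradient variance. The exact-value oracle complexity for $\beta>2$ with a small higher-order constant remains open. The lower bounds come from a smooth, globally PL function that forces any method to run a binary counter.}

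\section{Introduction}\label{sec:intro}

In the black box problem a method sees only the values of the objective function. Without convexity, the standard assumption that still gives linear convergence is the Polyak--Lojasiewicz condition \cite{Polyak,Karimi}. Under it, gradient descent makes $\cO(\kappa\log(\eps_0/\eps))$ steps, and each step can be imitated with $\cO(d)$ function values.

Gasnikov, Lobanov and Stonyakin \cite{GLS} analyzed a zero-order mini-batch SGD method of this kind for highly smooth functions. For small noise they obtained $\tilde\cO(\kappa)$ iterations and $\tilde\cO(d\kappa)$ oracle calls. They suggested that the method is optimal in iteration complexity, in oracle complexity and in the admissible noise level. For the first two criteria they pointed to a lower bound for deterministic first-order methods \cite{Yue} and a lower bound for noisy convex problems \cite{Duchi}. Neither covers a randomized method that receives exact values, and the two bounds cannot be multiplied. A method might reuse earlier values in later steps. It might also replace descent by a geometric search when $\kappa\gg d$, as cutting-plane methods do for convex functions.

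We show that for smooth PL functions neither idea gains more than a constant factor, once $d$ is at least a constant times $\log^2(\kappa\eps_0/\eps)$. We also determine how much higher-order smoothness reduces the number of iterations and the cost of stochastic noise. Table~\ref{tab:lower} compares the lower bounds.

\begin{table}[h]
\caption{Lower bounds on the number of oracle calls for smooth, globally PL functions ($\beta=2$), with $\kappa$ and $\eps_0/\eps$ above a constant. Notation: $\sigma^2$ = gradient variance, $\varsigma=\sigma^2/(\mu\eps)$.}\label{tab:lower}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lllll}\toprule
Work & Oracle & Methods & Lower bound & Sufficient dimension\\\midrule
\cite{Yue} & first-order & deterministic & $\kappa\log(\eps_0/\eps)$ & at least the number of calls\\
\cite{Ou} & stochastic gradient & randomized & $\kappa\log(\eps_0/\eps)+\kappa\varsigma$ & $\tilde\cO(\kappa^2(\eps_0/\eps+\varsigma))$\\
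Theorem~\ref{th:calls} & exact values & randomized & $d\kappa\log(\eps_0/\eps)$ & $\cO(\log^2(\kappa\eps_0/\eps))$\\
Theorem~\ref{th:two} & two-point feedback & randomized & $d\kappa\log(\eps_0/\eps)+d\kappa\varsigma$ & $\cO(\log^2(\kappa\eps_0/\eps+\varsigma))$\\\bottomrule
\end{tabular}}
\end{table}

\subsection{Contribution}
The smoothness order $\beta\ge2$ is a fixed integer. The lower bounds hold in the parameter range of Assumption~\ref{as:range}: polylogarithmic or higher dimension, with the effective condition number and $\eps_0/\eps$ above a constant.
\begin{itemize}
\item We prove that the randomized complexity of smooth PL minimization from exact values is $\Theta(d\kappa\log(\eps_0/\eps))$ (Theorem~\ref{th:calls}). No logarithmic factor is lost, and $\kappa$ may be as large as $\exp(c\sqrt d)$. Together with the next item, this confirms two of the three optimality claims of \cite{GLS} for $\beta=2$.
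\item We introduce the effective condition number $\kappa_\beta(s)\le\kappa$ at gap $s$. With exact values and polynomial batch size, the optimal number of iterations is of order $\int_\eps^{\eps_0}\kappa_\beta(s)\,ds/s$ (Theorem~\ref{th:rounds}).
\item For two-point feedback with gradient variance $\sigma^2$ and no bound on the smoothness of individual samples, the optimal variance term is $d\kappa_\beta(\eps)\sigma^2/(\mu\eps)$ (Theorems~\ref{th:two} and~\ref{th:upper}).
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:related} reviews related work and Section~\ref{sec:setup} states the problem. Section~\ref{sec:exact} treats exact values and Section~\ref{sec:stoch} treats the stochastic oracle. Section~\ref{sec:disc} discusses the results and their limits, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

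\paragraph{Polyak--Lojasiewicz condition.} Yue, Fang and Lin \cite{Yue} proved that gradient descent is optimal among deterministic first-order methods. Masiha, Kiyavash and Thiran \cite{Masiha} proved the bound $\Omega(\kappa\sigma^2/(\mu\eps))$ for stochastic gradients. Ou and Wang \cite{Ou} obtained both terms for randomized gradient methods, and also treated heavy tails. These constructions use a new coordinate for each step that they force, and their bounds have no factor $d$. We borrow from \cite{Yue,Ou} the use of geometrically decreasing scales.

\paragraph{Lower bounds for function values.} Exact-value lower bounds for convex problems were obtained in \cite{Kerger,ZhangConvex,Dorn}. For stationary points of general nonconvex functions, bounds that are joint in dimension and accuracy appear in \cite{ZhangJoint,Xia}, and \cite{Xia} also derives consequences for exact values. Peng, Tang and Jia \cite{Peng} treat deterministic methods. These works are the closest to ours in their oracle model. To our knowledge, the product $d\kappa\log(\eps_0/\eps)$ was not previously known to be necessary under the PL condition.

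\paragraph{Higher-order smoothness.} Kernel approximations go back to \cite{PT,Bach} and were analyzed under the PL condition in \cite{GLS,Akhavan}. For strongly convex functions the three optimality criteria are studied in \cite{Loginov}. Our upper bounds adapt two known tools: regularized Taylor steps \cite{NP,Birgin}, and normalized momentum with extrapolation, due to Cutkosky and Mehta \cite{Cutkosky} for $\beta=3$ and to He \cite{He} for general $\beta$.

\paragraph{Hard instances.} We use random directions that are revealed one at a time, as in \cite{Carmon}, and the Bernoulli thinning of \cite{Arjevani}. Hidden valleys underlie the low-dimensional bounds of \cite{Vavasis,Bubeck}. Monotone paths of exponential length go back to Klee and Minty \cite{KM}. Our construction is a smooth counter whose directions are redrawn at every carry and whose total height is linear in the number of steps.

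\section{Setup}\label{sec:setup}

We consider the problem $f^*=\min_{x\in\R^d}f(x)$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms. The $p$-th derivative is $D^p$. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line. The same applies to the constants in $\cO,\Omega,\Theta$.

\subsection{Assumptions on the objective function}
\begin{assumption}[Higher order smoothness]\label{as:smooth}
The order $\beta\ge2$ is an integer, $f\in C^\beta(\R^d)$, and $\|D^2f\|\le L_2$, $\|D^\beta f\|\le L_\beta$ everywhere.
\end{assumption}
\begin{assumption}[$\mu$-PL]\label{as:pl}
We have $f(0)-f^*\le\eps_0$ and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x\in\R^d$.
\end{assumption}
Assumption~\ref{as:smooth} implies the Taylor remainder condition of \cite{GLS}, so our lower bounds also hold for that class. Put $\kappa=L_2/\mu$ and
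\begin{equation}\label{eq:kappa}
\kappa_\beta(s)=\frac1\mu\min\Big\{L_2,\;L_\beta^{\frac1{\beta-1}}(\mu s)^{\frac{\beta-2}{2(\beta-1)}}\Big\},\qquad
\cN=\int_\eps^{\eps_0}\kappa_\beta(s)\,\frac{ds}{s}.
\end{equation}
For $t\ge1$ we have $\kappa_\beta(s)\le\kappa_\beta(ts)\le\sqrt t\,\kappa_\beta(s)$. If
\begin{equation}\label{eq:large}
\beta=2\qquad\text{or}\qquad L_\beta\ge L_2^{\beta-1}(\mu\eps)^{1-\beta/2},
\end{equation}
then $\kappa_\beta(\eps)=\kappa$ and $\cN=\kappa\log(\eps_0/\eps)$.

\subsection{Assumptions on the oracle and the parameters}
\begin{assumption}[Two-point oracle]\label{as:oracle}
A call specifies two points. The oracle draws a fresh independent sample $\xi$ and returns $\tilde f(x,\xi)=f(x,\xi)+\delta(x)$ at both points. Here $f(\cdot,\xi)\in C^1$, and for all $x$
\[
\E f(x,\xi)=f(x),\qquad \E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad|\delta(x)|\le\Delta .
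\]
\end{assumption}
The \emph{exact oracle} returns $f(x)$ itself, and for it we take $\sigma=\Delta=0$.

\begin{definition}
A method makes at most $T$ calls, grouped into at most $N$ iterations. The calls of an iteration, and the output $\hat x$, are arbitrary measurable functions of a random seed and of the answers from earlier iterations. The method \emph{solves the problem} if $f(\hat x)-f^*\le\eps$ with probability at least $2/3$, for every $f$ satisfying Assumptions~\ref{as:smooth}--\ref{as:pl} and every oracle of the type under consideration.
\end{definition}

\begin{assumption}[Range of parameters]\label{as:range}
Let $\Lambda=\log\big(\kappa\eps_0/\eps+\sigma^2/(\mu\eps)\big)$. For a sufficiently large $C$,
\[
\kappa_\beta(\eps)\ge C,\qquad\eps_0\ge C\eps,\qquad d\ge C\Lambda^2 .
\]
\end{assumption}

\section{Complexity with the Exact Zero-Order Oracle}\label{sec:exact}

The following theorem is our main result.

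\begin{theorem}\label{th:calls}
Let Assumption~\ref{as:range} hold. Every method that solves the problem with the exact oracle has
\[
T\ge c\,d\,\cN .
\]
In particular, under \eqref{eq:large} the optimal oracle complexity is $\Theta\big(d\kappa\log(\eps_0/\eps)\big)$.
\end{theorem}

The hard functions are infinitely differentiable and have a unique minimizer. About $\log\kappa$ blocks of variables store the bits of a counter. A bit is set when its block lies far along a secret direction, which we call a key. The key of each bit depends on all higher bits, so setting a bit resets the lower ones and gives them new keys. The function reveals the key of the lowest unset bit through a single linear form. The lowest block holds half of the coordinates, so every second increment costs $\Omega(d)$ values.

The difficulty is to keep the condition number linear in the number of increments. Setting bit $v$ must compensate a height of order $2^v$ that the lower bits give back. Bounded curvature then requires a move of length about $2^{v/2}$. On a quadratic background this move would waste a height of order $2^v$, and the losses would compound over the bits. We use a background of constant slope, on which the waste is only $\cO(2^{v/2})$. This is summable against the frequency $2^{-v}$ of the carry. See Appendices~\ref{app:block}--\ref{app:lower} for the proof. The matching upper bound is Theorem~\ref{th:upper} with $\sigma=0$.

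\begin{theorem}\label{th:rounds}
Let Assumption~\ref{as:range} hold. Every method that solves the problem with the exact oracle and $T\le\exp(cd/\Lambda)$ has
\[
N\ge c\,\cN ,
\]
even if the oracle also returns all derivatives of $f$. Conversely, the problem can be solved in $\cO(\cN)$ iterations with $\cO(d^{\beta-1})$ exact function values in each.
\end{theorem}

For $C$ large in Assumption~\ref{as:range}, the budget $\exp(cd/\Lambda)$ exceeds any given polynomial in $d\cN$. So the iteration count $\tilde\cO(\kappa)$ of \cite{GLS} is optimal under \eqref{eq:large}, and it can be improved when $L_\beta$ is small. See Appendices~\ref{app:lower} and~\ref{app:taylor} for the proof.

\section{Extended Analysis for a Stochastic Zero-Order Oracle}\label{sec:stoch}

Noise increases the cost of every increment of the counter.

\begin{theorem}\label{th:two}
Let Assumption~\ref{as:range} hold. Every method that solves the problem for all oracles satisfying Assumption~\ref{as:oracle}, even with $\Delta=0$, has
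\[
T\ge c\,d\Big(\cN+\kappa_\beta(\eps)\frac{\sigma^2}{\mu\eps}\Big).
\]
\end{theorem}

To attain the second term we use the following gradient approximation, which costs $d$ calls. For $i=1,\dots,d$ draw a point uniformly from $[-\gamma,\gamma]^d$, and let $\zeta^i$ be this point with its $i$-th coordinate set to zero. Put
\begin{equation}\label{eq:g}
\mathbf g(x)_i=\frac{\tilde f(x+\zeta^i+\gamma\mathbf e_i,\xi_i)-\tilde f(x+\zeta^i-\gamma\mathbf e_i,\xi_i)}{2\gamma},\qquad
\gamma=\frac{c_1\sqrt{\mu\eps}}{L_2d},
\end{equation}
where $\mathbf e_i$ are the coordinate vectors and $c_1\le1/4$ is a small constant depending on $\beta$.

\begin{algorithm}[h]
\caption{Restarted zero-order method with extrapolated momentum}\label{alg}
\begin{algorithmic}
\STATE $x\gets0$
\FOR{$i=\lceil\log_2(\eps_0/\eps)\rceil,\dots,2,1$}
\STATE 1. $s=2^i\eps$, \ $\Gamma=\sqrt{\mu s/2}$, \ $\omega=2^{-i/8}/40$; \ $p=2$ if $\kappa_\beta(s)=\kappa$, otherwise $p=\beta$
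\STATE 2. $\alpha=\min\{1,c_1\omega^2\Gamma^2/\sigma^2\}$ ($\alpha=1$ if $\sigma=0$), \ $\eta=\min\{\Gamma/L_2,\;c_1\alpha\Gamma/(\mu\kappa_\beta(s))\}$
\STATE 3. $\vartheta_l=(\ell_l(0)-(1-\alpha)\ell_l(-\alpha))/\alpha$, where $\ell_l$ is the Lagrange basis for the nodes $0,\dots,p-2$
\STATE 4. $\mathbf m\gets$ the mean of $\lceil1/\alpha\rceil$ independent copies of $\mathbf g(x)$
\STATE 5. Repeat $M=\lceil2s/(\eta\Gamma)\rceil$ times (with $\mathbf v=0$ if $\mathbf m=0$):
\STATE \qquad $\mathbf v\gets-\eta\,\mathbf m/\|\mathbf m\|$, \ $x\gets x+\mathbf v$, \ $\mathbf m\gets(1-\alpha)\mathbf m+\alpha\sum_{l=0}^{p-2}\vartheta_l\,\mathbf g(x+l\mathbf v/\alpha)$
\ENDFOR
\STATE {\bf Return:} $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:oracle} hold with $\kappa_\beta(\eps)\ge1$, $\eps_0\ge2\eps$ and $\Delta\le c_1^2\mu\eps/(L_2d^{3/2})$. Then Algorithm~\ref{alg} solves the problem with
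\[
T\le C\,d\Big(\kappa\log\frac{\eps_0}\eps+\kappa_\beta(\eps)\frac{\sigma^2}{\mu\eps}\Big).
\]
\end{theorem}

The variance terms in Theorems~\ref{th:two} and~\ref{th:upper} agree for every $\beta$, and under \eqref{eq:large} the whole bounds agree. Higher-order smoothness therefore helps with two-point feedback, although the bias of finite differences is negligible there. It allows the gradient estimates to be averaged over a longer part of the trajectory. The proofs are in Appendices~\ref{app:lower} and~\ref{app:alg}.

\section{Discussion}\label{sec:disc}

For smooth convex functions the number of exact values is polynomial in $d$ and in the logarithms of the other parameters \cite{Dorn}. Theorem~\ref{th:calls} excludes such a method for PL functions: with $\log\kappa$ of order $\sqrt d$, reducing the gap by a large constant factor already takes $\exp(\Omega(\sqrt d))$ values. Some restriction on the dimension is necessary, because for $d=1$ and $d=2$ the dependence on $\kappa$ is sublinear \cite{Ou}. We do not claim that the threshold $\Lambda^2$ is the smallest possible.

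Three questions are not settled here. First, when \eqref{eq:large} fails, we only place the exact-value oracle complexity between $d\cN$ and $d\kappa\log(\eps_0/\eps)$. Second, the samples used for Theorem~\ref{th:two} are infinitely differentiable, but their smoothness constants grow with $\sigma^2/(\mu\eps)$. The variance term is therefore not proved for oracles all of whose samples are $L_2$-smooth. Third, our lower bounds hold for every noise level $\Delta\ge0$, but we do not determine the largest admissible $\Delta$.

\section{Conclusions}\label{sec:concl}

In polylogarithmic and higher dimensions, the best way to minimize an ill-conditioned smooth PL function from exact values is, up to a constant factor, to recompute the gradient at each step of gradient descent. Under higher-order smoothness, the number of iterations and the variance term are both governed by the effective condition number \eqref{eq:kappa}.

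\begin{thebibliography}{99}\small
\bibitem{Polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 1963.
\bibitem{Karimi} H.~Karimi, J.~Nutini, M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{GLS} A.~V. Gasnikov, A.~V. Lobanov, F.~S. Stonyakin. Highly smooth zeroth-order methods for solving optimization problems under the PL condition. arXiv:2305.15828.
\bibitem{Yue} P.~Yue, C.~Fang, Z.~Lin. On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{Duchi} J.~Duchi, M.~Jordan, M.~Wainwright, A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{Ou} W.~Ou, X.~Wang. Tight heavy-tailed complexity bounds for optimizing Polyak--{\L}ojasiewicz objectives. arXiv:2609.03990.
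\bibitem{Masiha} S.~Masiha, N.~Kiyavash, P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak--{\L}ojasiewicz conditions. arXiv:2606.28278.
\bibitem{Kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{ZhangConvex} H.~Zhang, C.~Zhang, Z.~Qi, Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
\bibitem{Dorn} Y.~Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
\bibitem{ZhangJoint} H.~Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
\bibitem{Xia} Y.~Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
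\bibitem{Peng} Y.~Peng, Z.~Tang, W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
\bibitem{PT} B.~T. Polyak, A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 1990.
\bibitem{Bach} F.~Bach, V.~Perchet. Highly-smooth zero-th order online optimization. \emph{COLT}, 2016.
\bibitem{Akhavan} A.~Akhavan, E.~Chzhen, M.~Pontil, A.~B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.
\bibitem{Loginov} T.~Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
\bibitem{NP} Yu.~Nesterov, B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 2006.
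\bibitem{Birgin} E.~Birgin, J.~Gardenghi, J.~Mart\'inez, S.~Santos, Ph.~Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 2017.
\bibitem{Cutkosky} A.~Cutkosky, H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{He} C.~He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint, 2024.
\bibitem{Carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{Arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{Vavasis} S.~Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem{Bubeck} S.~Bubeck, D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.
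\bibitem{KM} V.~Klee, G.~Minty. How good is the simplex algorithm? \emph{Inequalities III}, 1972.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. \emph{Flavors of Geometry}, 1997.
\end{thebibliography}

\appendix

\section{Auxiliary Facts and Results}

\subsection{Concentration of the measure}
Let $u$ be uniform on the unit sphere of $\R^m$. For every fixed $y$ we have \cite{Ball}
\begin{equation}\label{eq:cap}
\mathbb P\big(\ip uy>\|y\|/2\big)\le e^{-m/8}.
\end{equation}
Also, a $1$-Lipschitz function of $u$ exceeds its mean by $1/4$ with probability at most $Ce^{-cm}$.

\subsection{Adaptive linear measurements}
\begin{lemma}\label{lem:meas}
Let $y$ be chosen after observing $l$ adaptively selected linear forms of $u$, where $l+1\le m/16$. Then $\mathbb P(\ip uy>\|y\|/2)\le Ce^{-cm}$.
\end{lemma}
\begin{proof}
By the Gram--Schmidt process we may assume that the measured directions $b_1,\dots,b_l$ are orthonormal, and that $y\in\operatorname{span}(b_1,\dots,b_{l+1})$ for one more orthonormal vector $b_{l+1}$ determined by the observations. Given the first $i$ observations, the component of $u$ orthogonal to $b_1,\dots,b_i$ is uniform on a sphere in that orthogonal complement. By induction, $(\ip u{b_i})_{i\le l+1}$ has the law of the first $l+1$ coordinates of $u$. The norm of these coordinates is $1$-Lipschitz and has mean at most $1/4$. On the event in question it exceeds $1/2$.
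\end{proof}

\subsection{Two gradient inequalities}
If $\varphi\ge0$ and $\|D^2\varphi\|\le M$, then $\|\nabla\varphi\|^2\le2M\varphi$. If $\varphi$ is $\lambda$-strongly convex, then $\varphi-\min\varphi\le\|\nabla\varphi\|^2/(2\lambda)$.

\section{One Bit of the Counter}\label{app:block}

Fix a nondecreasing $\psi\in C^\infty(\R)$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Let $u$ be a unit vector in a Euclidean space and let $R\ge2$. For $y$ in this space write
\[
t=\ip uy,\qquad z=\|y-tu\|,\qquad r=\sqrt{1+\|y\|^2}.
\]
Define $B$ on $[1,\infty)$ and $H$ on $\R$ by $B(1)=H(0)=0$ and
\[
B'(r)=1+\frac rR+\Big(2r-1-\frac rR\Big)\psi\Big(\frac rR-4\Big),\qquad
H'(t)=6-6\psi\Big(\frac tR-3\Big).
\]
Then $B'\ge1+r/R$ and $B''\ge1/R$. Moreover $B'\le5$ for $r\le4R$, and $B'=2r$ for $r\ge5R$. The function $H$ is concave and nondecreasing, $H\le24R$, and $H'=6$ for $t\le3R$.

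The function $B(r)-r^2/(2R)$ is convex and increasing in $r$, and $r$ is convex in $y$. Hence $\hat P(y)=B(r)-H(t)$ is $(1/R)$-strongly convex. Its minimizer lies on the axis $z=0$. It has $t>3R$, because the derivative along the axis is negative for $t\le3R$. The minimum $p_R$ depends only on $R$, and $-24R\le p_R<0$.

Define a cone cutoff, a potential, a switch and a hint:
\[
\theta=\psi\Big(\frac{4t}r-2\Big),\quad
P=B(r)-\theta H(t)-p_R,\quad
a=\theta\,\psi\Big(\frac tR-1\Big),\quad
w=6\int_{-\infty}^t\psi(3-|\tau|)\,d\tau .
\]
We have $0\le\theta H\le24R$, $0\le a\le1$ and $0\le w\le36$. The two states of the bit are the open sets
\[
Z_0=\{z<r/4,\ |t|<2\},\qquad Z_1=\{z<r/4,\ t>2R\}.
\]

\begin{lemma}\label{lem:bit}
\begin{enumerate}
\item[(a)] $a=0$ on $Z_0$ and $a=1$ on $Z_1$.
\item[(b)] Outside $Z_0\cup Z_1$ we have $\|\nabla P-A\nabla a-\chi\nabla w\|\ge1/4$ for all numbers $A,\chi\ge0$. On $Z_0$ we have $\|\nabla P-\nabla w\|\ge1$.
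\item[(c)] $P\ge0$, and $P$ vanishes at exactly one point, which lies in $Z_1$. On $Z_1$ we have $P\le\frac R2\|\nabla P\|^2$.
\item[(d)] The function $Q=P-\|y\|^2$ satisfies $|Q|\le CR^2$, $\|\nabla Q\|\le CR$ and $\|D^pQ\|\le C$ for $2\le p\le\beta$. For $1\le p\le\beta$ we have $\|D^pa\|\le CR^{-p}$ and $\|D^pw\|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $z<r/4$, then $r^2<\frac{16}{15}(1+t^2)$. If also $|t|\ge2$, then $r^2<\frac43t^2$, so $|t|>3r/4$. In particular, $\theta=1$ near every point with $z<r/4$ and $t\ge2$. Together with $R\ge2$ this gives (a).

(b) Regard all functions as functions of $(t,z)$. The cutoff $\theta$ is nondecreasing in $t$ and nonincreasing in $z$, and $H\ge0$ on its support. So $\Phi=P-Aa-\chi w$ satisfies
\[
\partial_z\Phi\ge B'(r)\frac zr,\qquad
\partial_t\Phi\le B'(r)\frac tr-\theta H'(t)-\chi\,\partial_tw .
\]
If $z\ge r/4$, then $\partial_z\Phi\ge1/4$. Now let $z<r/4$. If $t\le-2$, then $\partial_t\Phi\le-3/4$. If $2\le t\le2R$, then $r\le4R$ and $\theta=1$, so $\partial_t\Phi\le5-6$. On $Z_0$ we have $r\le4R$ and $\partial_tw=6$, so $\partial_t\Phi\le5-6$ when $\chi=1$.

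(c) Where $\theta=0$ we have $P\ge-p_R>0$. Elsewhere $P\ge\hat P-p_R$, with equality on $Z_1$. The claims follow from the strong convexity of $\hat P$.

(d) By homogeneity in $(1,y)$, we have $\|D^pr\|\le Cr^{1-p}$ and $\|D^p\theta\|\le Cr^{-p}$. The constants do not depend on the dimension, since a directional derivative involves only the span of $u$, $y$ and the direction. On the support of $a$ we have $r\ge R$, which gives the bound for $a$. On the support of $\theta$ we have $0\le H\le6r$, so the derivatives of $\theta H$ of positive order are bounded. It remains to consider $B(r)-r^2$. For $r\le4R$ it is a combination of $1,r,r^2$ with bounded coefficients. For $4R\le r\le5R$ its $p$-th derivative in $y$ is $\cO(R^{2-p})$, including $p=0$. For $r\ge5R$ it is constant. The bound for $w$ is clear.
\end{proof}

\section{The Hard Function}\label{app:hard}

\subsection{Construction}
Fix integers $V,k\ge1$ and put $K=2^V$, $n=kK$.

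\emph{The tree.} We use a binary tree with $k$ \emph{spine nodes}, the first of which is the root. The left subtree of each spine node is a complete binary tree with $K$ leaves. Its internal nodes are the \emph{counter nodes}. The right child of a spine node is the next spine node, and the right child of the last one is a leaf. The word ``node'' always means an internal node.

Number the leaves $1,\dots,n+1$ from left to right. Let node $j$, for $1\le j\le n$, be the lowest common ancestor of leaves $j$ and $j+1$. This numbers every node exactly once. The nodes and leaves with numbers in $((e-1)K,eK]$ form \emph{epoch} $e$, whose spine node is $eK$. Counter nodes have \emph{heights} $v=0,\dots,V-1$, counted from the bottom, and spine nodes have height $V$. The nodes of height $0$ are those with odd numbers.

\emph{Blocks and scales.} Split the coordinates of $\R^d$ into $V+k$ blocks. For $v<V$, all nodes of height $v$ share block $v$. Each spine node has a block of its own. Thus the nodes on any path down the tree use different blocks. Let $y_i$ be the component of $x$ in the block of node $i$, and let the \emph{key} $u_i$ be a unit vector in that block.

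For a node $i$ of height $v$ in epoch $e$ put
\[
h_e=2^{k-e},\qquad R_v=2^{1+v/2},\qquad\rho_i=h_eR_v\ge2 .
\]
From a node to a child node, $\rho$ decreases by a factor of at least $\sqrt2$. Take the functions of Appendix~\ref{app:block} with $u=u_i$ and $R=R_v$, and set
\[
P_i=h_e^2P(y_i/h_e),\quad Q_i=P_i-\|y_i\|^2,\quad w_i=h_e^2w(y_i/h_e),\quad a_i=a(y_i/h_e),\quad\theta_i=\theta(y_i/h_e).
\]

\emph{Leaf functions.} Put $w_{n+1}=0$ and define
\[
f_j(x)=\|x\|^2+\mathsf c_j-w_j+\sum_{i\text{ ancestor of leaf }j}Q_i .
\]
The constants do not depend on the keys. We take $\mathsf c_{n+1}=0$ and, for a node $j$ of height $v$ in epoch $e$,
\[
\mathsf c_j-\mathsf c_{j+1}=C_0h_e^2R_v\quad(v<V),\qquad
\mathsf c_j-\mathsf c_{j+1}=C_0h_e^2K\quad(v=V).
\]
For a large enough constant $C_0\ge2$ we have, everywhere,
\begin{equation}\label{eq:mono}
\tfrac12(\mathsf c_j-\mathsf c_{j+1})\le f_j-f_{j+1}\le2(\mathsf c_j-\mathsf c_{j+1}).
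\end{equation}
Indeed, the common ancestors of the two leaves cancel, and the hints contribute at most $36h_e^2$. If $v<V$, each of the two leaves has one further ancestor at every height $v'<v$. These two ancestors have the same block and scale, so their functions $Q$ differ only in the term $\theta H$, by at most $24h_e^2R_{v'}$. The sum over $v'<v$ is at most $Ch_e^2R_v$. If $v=V$, the further ancestors $i$ contribute at most $C\sum\rho_i^2\le Ch_e^2K$.

The increments $\mathsf c_j-\mathsf c_{j+1}$ over the subtree of a counter node of height $v$ sum to $C_0h_e^2\sum_{v'\le v}2^{v-v'}R_{v'}\le Ch_e^22^v$. Summing also over epochs, we obtain for every node $i$
\begin{equation}\label{eq:height}
\sum_{j\text{ node in the subtree of }i}(\mathsf c_j-\mathsf c_{j+1})\le C\rho_i^2 .
\end{equation}

\emph{The function.} Assign to leaf $j$ the function $\mathsf c_j-w_j$. To a node $i$ assign
\begin{equation}\label{eq:rec}
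G_i=Q_i+(1-a_i)G_i^-+a_iG_i^+,
\end{equation}
where $G_i^-$ and $G_i^+$ are the functions assigned to its left and right child. Put $F=\|x\|^2+G_{\rm root}$. Equivalently, $F=\sum_jW_jf_j$, where $W_j(x)$ is the probability of reaching leaf $j$ on a \emph{random path} that turns right at node $i$ with probability $a_i(x)$.

The difference $A_i=G_i^--G_i^+$ is an average of the $f_j$ over the left subtree of $i$ minus an average over the right subtree. By \eqref{eq:mono} and \eqref{eq:height},
\begin{equation}\label{eq:A}
0\le A_i\le C\rho_i^2 .
\end{equation}

We say that $x$ \emph{hits} node $i$ if $\ip{u_i}{y_i}>\|y_i\|/2$. If it does not, then $\theta_i$ and $a_i$ vanish in a neighborhood of $x$.

\begin{lemma}\label{lem:F}
There is a constant $C_1\ge1$, depending only on $\beta$, such that for all keys:
\begin{enumerate}
\item[(a)] $F\in C^\infty$ and $\|D^pF\|\le C_1$ for $2\le p\le\beta$;
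\item[(b)] $\min F=0$, the minimizer is unique, and $F(0)\le C_1K4^k$;
\item[(c)] $F(x)\ge K$ if $x$ does not hit node $n$;
\item[(d)] $F\le C_1K\|\nabla F\|^2$ on $\R^d$.
\end{enumerate}
\end{lemma}

\subsection{Smoothness: proof of (a)}
Fix a unit vector $\nu$ and let $\partial$ be the derivative along $\nu$. By polarization it is enough to bound $\partial^pG_i$. Let $\nu_i$ be the norm of the component of $\nu$ in the block of node $i$, and write $\nu_{(v)}$ for this norm in block $v<V$. Along any path down the tree,
\begin{equation}\label{eq:path}
\sum_i\nu_i^2\le1,\qquad\sum_i\rho_i^{-1}\le C .
\end{equation}
Since $h_e\ge1$, Lemma~\ref{lem:bit}(d) gives, for $l\ge1$ and $p\ge2$,
\[
|\partial^la_i|\le C(\nu_i/\rho_i)^l,\quad|\partial Q_i|\le C\rho_i\nu_i,\quad|\partial^pQ_i|\le C\nu_i^2,\quad|\partial w_i|\le Ch_e,\quad|\partial^pw_i|\le C .
\]
Differentiating \eqref{eq:rec},
\[
\partial^pG_i=(1-a_i)\partial^pG_i^-+a_i\partial^pG_i^++E_i^p,\qquad
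E_i^p=\partial^pQ_i-\sum_{l=1}^p\binom pl\partial^la_i\,\partial^{p-l}A_i .
\]
Hence $\partial^pG_i$ is the expectation of $\sum_{i'}E_{i'}^p-\partial^pw_J$. Here the sum runs over the nodes of a random path started at $i$, and $J$ is the leaf at which this path ends.

\emph{Order $1$.} By \eqref{eq:A}, $|E_i^1|\le C\rho_i\nu_i$. Since $\rho$ decreases geometrically,
\begin{equation}\label{eq:first}
|\partial G_i|\le C\rho_i,\qquad|\partial A_i|\le C\rho_i .
\end{equation}
For a counter node of height $v$ the same sum gives the finer bound
\[
|\partial A_i|\le C\rho_i\phi_v,\qquad\phi_v=2^{-v/2}+\sum_{v'<v}2^{(v'-v)/2}\nu_{(v')} .
\]
By Young's convolution inequality, $\sum_v\phi_v^2\le C$.

\emph{Order $2$.} We have $|E_i^2|\le C\nu_i^2+2|\partial a_i||\partial A_i|$. The first terms are summed by \eqref{eq:path}. On the counter nodes of a path the second terms sum to at most $C\sum_v\nu_{(v)}\phi_v\le C$.

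For a spine node we use that $1-a_i\ge0$ has second derivatives of order $\rho_i^{-2}$. This gives $|\partial a_i|\le C\sqrt{1-a_i}\,\nu_i/\rho_i$. Let $\pi_i$ be the probability that the path visits spine node $i$. Then $\pi_i(1-a_i)$ is the probability that it leaves the spine to the left at $i$. By \eqref{eq:first}, the expected contribution of the spine is at most
\[
C\sum_{\rm spine}\pi_i\sqrt{1-a_i}\,\nu_i\le C\Big(\sum_{\rm spine}\pi_i(1-a_i)\Big)^{1/2}\Big(\sum_{\rm spine}\nu_i^2\Big)^{1/2}\le C .
\]
So $|\partial^2G_i|\le C$ for every node $i$.

\emph{Order $p\ge3$.} By induction, $|\partial^lA_i|\le C$ for $2\le l<p$. In $E_i^p$ the terms with $l=p$ and $l=p-1$ are at most $C\nu_i^2$, by \eqref{eq:A} and \eqref{eq:first}. The terms with $l\le p-2$ are at most $C/\rho_i$. Now \eqref{eq:path} gives $|\partial^pG_i|\le C$. \qed

\subsection{Function values: proof of (b) and (c)}
By \eqref{eq:mono}, $F\ge f_{n+1}$. The function $f_{n+1}$ is the sum of the spine potentials $P_{eK}$ and of the squared norms of the blocks $v<V$. By Lemma~\ref{lem:bit}(c) it is nonnegative and has exactly one zero. At that point every $a_{eK}$ equals $1$, so $F=0$. Next, $F(0)=f_1(0)\le CKh_1^2$ by \eqref{eq:height} and Lemma~\ref{lem:bit}(d). Finally, if $x$ does not hit node $n$, then $W_{n+1}(x)=0$. In that case $F(x)\ge f_n(x)\ge K$ by \eqref{eq:mono}. \qed

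\subsection{The PL inequality: proof of (d)}
Fix $x$ and walk down from the root. At a node $i$ of epoch $e$, go left if $y_i/h_e\in Z_0$, go right if $y_i/h_e\in Z_1$, and stop otherwise. By Lemma~\ref{lem:bit}(a), the switches of the nodes that we pass are constant near $x$. Suppose first that the walk ends at a node or leaf of an epoch $e\le k$. We claim that
\begin{equation}\label{eq:slope}
\|\nabla F(x)\|\ge h_e/4 .
\end{equation}

Let the walk stop at a node $i$. The ancestors and descendants of $i$ use other blocks than $i$. The hint of a leaf below $i$ belongs to $i$, to a descendant of $i$, or to an ancestor of $i$. Therefore $G_i^+$ does not depend on $y_i$. The function $G_i^-$ depends on $y_i$ only through the hint of leaf $i$, which enters as $-\chi_0w_i$ with $\chi_0\ge0$ independent of $y_i$. Hence
\[
\nabla_{y_i}F=\nabla P_i-A_i\nabla a_i-(1-a_i)\chi_0\nabla w_i .
\]
Now \eqref{eq:slope} follows from \eqref{eq:A} and Lemma~\ref{lem:bit}(b).

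Let the walk end at a leaf $j\le n$. Then $F=f_j$ near $x$. Node $j$ is an ancestor of this leaf at which the walk went left, so $y_j/h_e\in Z_0$. By Lemma~\ref{lem:bit}(b), the vector $\nabla_{y_j}F=\nabla P_j-\nabla w_j$ has norm at least $h_e$. This proves \eqref{eq:slope}.

The walk passed the first $e-1$ spine nodes to the right. Let $x'$ consist of all blocks other than theirs. Near $x$,
\begin{equation}\label{eq:split}
F=\sum_{e'<e}P_{e'K}+\|x'\|^2+G_{eK}(x').
\end{equation}
By Lemma~\ref{lem:bit}(c), the sum over $e'$ is at most $\frac12R_V\|\nabla F\|^2=\sqrt K\|\nabla F\|^2$. By \eqref{eq:height}, Lemma~\ref{lem:bit}(d) and $\mathsf c_{n+1}=0$, we have $|G_{eK}|\le CKh_e^2$. By \eqref{eq:first}, $2\|x'\|\le\|\nabla F\|+C\sqrt Kh_e$. Together with \eqref{eq:slope}, these bounds give $F\le CK\|\nabla F\|^2$.

If the walk ends at leaf $n+1$, then \eqref{eq:split} holds with $e=k+1$ and without its last term, and the inequality follows in the same way. \qed

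\section{Proof of the Lower Bounds in Theorems \ref{th:calls}--\ref{th:two}}\label{app:lower}

\subsection{The keys are found one at a time}
Give every block other than block $0$ the dimension $m=\lfloor d/(2(V+k))\rfloor$. Block $0$ takes the remaining coordinates, of which there are at least $d/2$. Draw the keys independently and uniformly. For $q\in(0,1]$ and $\xi\sim{\rm Bernoulli}(q)$ put
\[
F(x,\xi)=F(x)+(1-\xi/q)\,Y(x),\qquad Y=\sum_{j\text{ odd}}W_jw_j .
\]
This multiplies the hints with odd numbers by $\xi/q$. We have $\E F(x,\xi)=F(x)$, and $q=1$ gives the exact oracle.

\begin{lemma}\label{lem:hide}
Let $m\ge C$ and $T\ge1$. In each of the following cases, the output of a method with $T$ calls hits node $n$ with probability at most $CTn\exp(-cm)$.
\begin{enumerate}
\item[(a)] The oracle returns $F$ and all its derivatives, and $N\le n-1$.
\item[(b)] The oracle returns $F(\cdot,\xi)$ at two points, and $T+1\le nS/2$, where $S=\lfloor d/(400q)\rfloor$.
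\end{enumerate}
\end{lemma}
\begin{proof}
Let $F^{[j]}(x)$ and $F^{[j]}(x,\xi)$ be defined by the same formulas as $F(x)$ and $F(x,\xi)$, with $\theta_i$ replaced by $0$ for all $i\ge j$. If $x$ hits no node $i\ge j$, they agree with the original functions near $x$. In $F^{[j]}$, the functions $Q_i$ with $i\ge j$ do not depend on the keys. Every leaf $j'>j$ has weight zero, because it lies in the right subtree of node $j'-1\ge j$. So $F^{[j]}(x,\xi)$ depends on the keys only through $u_1,\dots,u_{j-1}$ and the single number $\ip{u_j}{y_j}$. If $j$ is odd and $\xi=0$, it does not depend on $u_j$ at all.

Treat the output as one more call. We divide the calls into stages and consider an auxiliary run in which the calls of stage $j$ are answered by $F^{[j]}$. Suppose that, for all $j$, no point of stage $j$ in this run hits a node $i\ge j$. Then by induction the true run coincides with the auxiliary one, and its output does not hit node $n$. It remains to bound the probability of such a hit in the auxiliary run.

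(a) Let stage $j$ be iteration $j$, and let the output form stage $N+1\le n$. The points of stage $j$ are independent of $u_j,\dots,u_n$. Apply \eqref{eq:cap} and the union bound.

(b) Use the stages $j=1,3,\dots,n-1$, with $S$ consecutive calls in each. The expected number of samples $\xi=1$ in a stage is at most $d/400$. By the Chernoff bound, except with probability $n\exp(-cd)$, no stage has more than $d/200$ of them. Fix such a sequence of samples and fix the seed. Both are independent of the keys.

A point of stage $j$ is independent of $u_i$ for $i>j$, so \eqref{eq:cap} applies to these nodes. Node $j$ has height $0$, so $u_j$ lies in a space of dimension at least $d/2$. Given $u_1,\dots,u_{j-1}$, each point of stage $j$ is chosen after at most $d/100$ linear measurements of $u_j$. By Lemma~\ref{lem:meas}, it hits node $j$ with probability at most $C\exp(-cd)$. The union bound completes the proof.
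\end{proof}

\subsection{Scaling}
Let $\eps\le s\le s_1:=\eps_0/(8C_1)$. Let $K$ be the largest power of two not exceeding $\kappa_\beta(s)/(2C_1^2)$, and let $k=\lfloor\log_4(\eps_0/(2C_1s))\rfloor$. By Assumption~\ref{as:range}, such $s$ exist and $K\ge2$, $k\ge1$. Put
\[
f(x)=\lambda\tau^2F(x/\tau),\qquad\lambda=2C_1\mu K,\qquad\tau^2=\frac{2s}{\lambda K}=\frac{4C_1\mu s}{\lambda^2},
\]
and scale the samples in the same way. By Lemma~\ref{lem:F}, $f^*=0$, $\|\nabla f\|^2\ge2\mu f$ and $f(0)\le2C_1s4^k\le\eps_0$. Since $C_1\lambda\le\mu\kappa_\beta(s)$,
\[
\|D^2f\|\le C_1\lambda\le L_2,\qquad
\|D^\beta f\|\le C_1\lambda\tau^{2-\beta}\le(\mu\kappa_\beta(s))^{\beta-1}(\mu s)^{1-\beta/2}\le L_\beta .
\]
So $f$ satisfies Assumptions~\ref{as:smooth}--\ref{as:pl} for all keys. At a point that does not hit node $n$ we have $f\ge2s>\eps$. Also
\begin{equation}\label{eq:n}
n=kK\ge c\,\kappa_\beta(s)\log(\eps_0/s),\qquad\log n\le C\Lambda,\qquad m\ge cd/\Lambda .
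\end{equation}

\subsection{Exact oracle}
Let $s$ be the smallest point of $[\eps,s_1]$ with $\kappa_\beta(s)=\kappa$, and let $s=s_1$ if there is none. For $\beta=2$ we get $s=\eps$. For $\beta>2$, the function $\kappa_\beta$ is a power with positive exponent on $(\eps,s)$. So the part of the integral $\cN$ over $(\eps,s)$ is at most $C\kappa_\beta(s)$. On $[s,\eps_0]$ we have $\kappa_\beta\le C\kappa_\beta(s)$. By \eqref{eq:n}, $n\ge c\,\cN$.

By Assumption~\ref{as:range}, $d/\Lambda$ exceeds any prescribed constant multiple of $\Lambda+\log d$. Hence the bound of Lemma~\ref{lem:hide} is at most $1/3$ whenever $T\le\exp(cd/\Lambda)$ with $c$ small. In the cases of that lemma, the method then succeeds with probability at most $1/3$ on average over the keys, and therefore also for some fixed keys.

Case (a) gives $N\ge n\ge c\,\cN$, which is the lower bound of Theorem~\ref{th:rounds}. In case (b) with $q=1$ we have $T\le nd$, so the condition on $T$ holds automatically. This gives $T\ge nS/2\ge cd\,\cN$, which is the lower bound of Theorem~\ref{th:calls}. \qed

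\subsection{Two-point feedback}
The exact oracle satisfies Assumption~\ref{as:oracle}, so the term $d\cN$ is already proved. For the other term choose $s=\eps$ and $k=1$ in the scaling above. Decreasing $k$ preserves $f(0)\le\eps_0$.

Now $h_1=1$, so all hints take values in $[0,36]$ and have bounded gradients. The function $Y$ obeys the recursion \eqref{eq:rec} without the terms $Q_i$. The order $1$ estimate of Appendix~\ref{app:hard} therefore gives $\|\nabla Y\|\le C+C\max_{\rm paths}\sum_i\rho_i^{-1}\le C$. After scaling,
\[
\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le C\lambda^2\tau^2\,\frac{1-q}q\le C_2\mu\eps\,\frac{1-q}q .
\]
Choose $q=\min\{1,C_2\mu\eps/\sigma^2\}$, so that Assumption~\ref{as:oracle} holds. We have $\log(nS)\le\log d+C\Lambda$, so Lemma~\ref{lem:hide}(b) applies as before. It gives
\[
T\ge nS/2\ge cKd/q\ge c\,d\,\kappa_\beta(\eps)\,\sigma^2/(\mu\eps).
\]
The larger of the two lower bounds is at least half of their sum. This proves Theorem~\ref{th:two}. \qed

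\section{Proof of the Upper Bound in Theorem \ref{th:rounds}}\label{app:taylor}

It is enough to reduce the gap from $s$ to $s/2$ in $\cO(\kappa_\beta(s))$ iterations, because $\sum_{i=1}^{\lceil\log_2(\eps_0/\eps)\rceil}\kappa_\beta(2^i\eps)\le C\cN$. Let $p=2$ if $\kappa_\beta(s)=\kappa$, and let $p=\beta$ otherwise. In both cases
\begin{equation}\label{eq:Lp}
L_p=(\mu\kappa_\beta(s))^{p-1}(\mu s)^{1-p/2}.
\end{equation}
Let $\mathcal T(\mathbf v)$ be the Taylor polynomial of $f(x+\mathbf v)$ of degree $p-1$. As in \cite{NP,Birgin}, move to $x+\mathbf v$, where $\mathbf v$ is a global minimizer of $\mathcal T(\mathbf v)+2L_p\|\mathbf v\|^p/p!$. Comparison with $\mathbf v=0$ and the optimality condition give
\[
f(x+\mathbf v)\le f(x)-\frac{L_p\|\mathbf v\|^p}{p!},\qquad
\|\nabla f(x+\mathbf v)\|\le\frac{3L_p\|\mathbf v\|^{p-1}}{(p-1)!}.
\]
If the new gap exceeds $s/2$, then $\|\nabla f(x+\mathbf v)\|^2\ge\mu s$. By \eqref{eq:Lp}, the step has then decreased $f$ by at least $cs/\kappa_\beta(s)$. So $\cO(\kappa_\beta(s))$ steps suffice.

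To use only function values, replace $\mathcal T$ by the polynomial $\tilde{\mathcal T}$ of degree $p-1$ that interpolates $f(x+\cdot)$ on the grid $\gamma\{j\in\mathbb Z_{\ge0}^d:\sum_ij_i\le p-1\}$. This takes $\cO(d^{p-1})$ values in one iteration. For $\gamma\le1$ the coefficient errors are at most $L_p\gamma$ times a constant depending on $d$ and $p$. Hence for any $\iota>0$ we can choose $\gamma$ so that
\[
|\tilde{\mathcal T}-\mathcal T|\le\iota(1+\|\mathbf v\|^p),\qquad
\|\nabla\tilde{\mathcal T}-\nabla\mathcal T\|\le\iota(1+\|\mathbf v\|^{p-1}).
\]
Take $\iota$ to be a small multiple of $\min\{L_p,\sqrt{\mu s},s/\kappa_\beta(s)\}$. Then each step either brings the gap below $s/2$ or still decreases $f$ by $cs/\kappa_\beta(s)$. At the end of each halving we keep the best point found. \qed

\section{Proof of Theorem \ref{th:upper}}\label{app:alg}

\subsection{Bias and second moment}
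Write \eqref{eq:g} as $\mathbf g=\nabla f(x)+\mathbf b+\mathbf n$. Here $\mathbf n_i$ is the mean of $\partial_if(\cdot,\xi_i)-\partial_if$ over the segment between the two query points. It has zero conditional mean. A uniform point of this random segment is uniform in $x+[-\gamma,\gamma]^d$. Jensen's inequality and summation over $i$ therefore give $\E\|\mathbf n\|^2\le\sigma^2$. In every phase of Algorithm~\ref{alg}, the remaining error satisfies
\[
\|\mathbf b\|\le L_2\gamma d+\sqrt d\,\Delta/\gamma\le2c_1\sqrt{\mu\eps}\le2c_1\Gamma .
\]

\subsection{Error of the momentum}
Fix a phase. Denote its iterates by $x_t$ and $\mathbf m_t$, and put $\mathbf r_t=\mathbf m_t-\nabla f(x_t)$. The weights $\vartheta_l$ are bounded by $C$. For polynomials $\varphi$ of degree at most $p-2$,
\[
\varphi(0)-(1-\alpha)\varphi(-\alpha)=\alpha\sum_l\vartheta_l\varphi(l).
\]
Take $\varphi(\tau)=\nabla f(x_{t+1}+\tau(x_{t+1}-x_t)/\alpha)$. By \eqref{eq:Lp} and the choice of $\eta$, we have $\|\varphi^{(p-1)}\|\le L_p(\eta/\alpha)^{p-1}\le c_1\Gamma$. Taylor expansion at $0$ shows that the identity holds for this $\varphi$ up to an error of norm $C\alpha c_1\Gamma$. Thus
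\[
\mathbf r_{t+1}=(1-\alpha)\mathbf r_t+\alpha\mathbf b'_t+\alpha\mathbf n'_t ,
\]
where $\|\mathbf b'_t\|\le Cc_1\Gamma$, and $\mathbf n'_t$ has zero conditional mean and second moment at most $C\sigma^2$. The noise in $\mathbf r_0$ has second moment at most $\alpha\sigma^2$. So each $\mathbf r_t$ is the sum of a vector of norm at most $Cc_1\Gamma$ and a vector with second moment at most $C\alpha\sigma^2\le Cc_1\omega^2\Gamma^2$.

Since $\kappa_\beta(s)\ge1$, we have $\eta\Gamma\le s/8$ and $2\eta M\le5s/\Gamma$. For small $c_1$, Markov's inequality shows that with probability at least $1-\omega$
\begin{equation}\label{eq:err}
2\eta\sum_{t<M}\|\mathbf r_t\|\le s/8 .
\end{equation}

\subsection{Convergence rate}
By $L_2$-smoothness and $\eta\le\Gamma/L_2$,
\[
f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|\mathbf r_t\|+\eta\Gamma/2 .
\]
If the gap at $x_t$ is at least $s/4$, then $\|\nabla f(x_t)\|\ge\Gamma$. Suppose that the phase starts with gap at most $s$ and that \eqref{eq:err} holds. If the gap is at least $s/4$ for all $t<M$, the final gap is at most $s-M\eta\Gamma/2+s/8\le s/8$. Otherwise, sum from the last $t<M$ at which the gap is below $s/4$. The final gap is then at most $s/4+s/16+s/8<s/2$. The numbers $\omega$ sum to less than $1/3$ over the phases, so the algorithm solves the problem.

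The phase with $s=2^i\eps$ uses at most
\[
C\Big(M+\frac1\alpha\Big)\le C\Big(\kappa+\frac{\kappa_\beta(s)\sigma^2}{\omega^2\mu s}\Big)\le C\Big(\kappa+2^{-i/4}\kappa_\beta(\eps)\frac{\sigma^2}{\mu\eps}\Big)
\]
gradient approximations, where we used $\kappa_\beta(s)\le2^{i/2}\kappa_\beta(\eps)$. Each of them costs $d$ calls. Summing over $i$ completes the proof. \qed

\end{document}
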